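# Where Does the Valley Width Go? Effective Pull and a Critical Width in Pull-Push Distributed Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The Distributed Pull-Push Force (DPPF) algorithm keeps $M$ workers at a chosen distance from their average in order to find flat minima. We ask which directions of the loss landscape this distance occupies. In a quadratic valley, we prove a non-asymptotic equivalence between the variances of DPPF and those of a pull-only method whose strength solves one scalar equation. The push can cancel the pull, but it cannot reverse it. Under label noise this produces a phase transition. Up to a critical width, the workers spread along the sharp directions. Beyond it, those directions saturate and the remaining width condenses into the null space of the Hessian. The threshold is asymptotically sharp for every $M$. For two frequently communicating workers we compute it exactly, and it depends on the Hessian only through its rank. Finally, we derive the long-time dynamics of mean-preserving DPPF on non-convex losses. In high dimension, the sharpness-reducing drift grows to $M$ times that of gradient averaging at the critical width and grows no further.

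## 1 Introduction

Suppose that $M\ge2$ workers solve

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\mathbb E[F(x;\xi)],\tag{1}$$

by running SGD with learning rate $\eta$ on independent samples and communicating every $\tau$ steps. In DPPF [Dimlioglu and Choromanska, 2025], each communication pulls the workers toward their average with strength $\alpha$ and pushes them away with strength $\lambda$. The ratio $r=\lambda/\alpha$ is called the *valley width*.

A distance alone does not determine what the workers learn about sharpness. Workers spread across a valley feel its curvature, whereas workers spread along its floor do not. The original analysis models their directions as uniform on the sphere. We determine how the dynamics actually divides the width among directions, and how this affects the motion toward flat minima. Our contributions are the following.

- We show that DPPF has approximately the variances of a pull-only method with an explicit *effective pull*. The error bound holds for all $M,\alpha,\lambda,\tau$ and all stable learning rates (Theorem 1).
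- Under label noise of variance $\sigma^2$, with a Hessian of large rank $n$, we identify the critical width $r^2=\frac{M-1}{2M}\eta\sigma^2n$ (Theorem 2).
- For two workers in the limit of frequent communication, we obtain the exact threshold $r^2=\eta\sigma^2(n-2)/4$, whatever the nonzero eigenvalues are (Theorem 3).
- We derive the slow SDE of DPPF near a manifold of minimizers, which turns these results into statements about sharpness reduction (Theorem 4).

**Motivating Table** The table lists the sharpness-reducing drift under label noise, relative to gradient averaging. Local SGD attains the factor $M$ by communicating rarely. DPPF approaches it however small $\theta=\eta\tau$ is.

| Method | Relative drift |
|---|---|
| Gradient averaging | $1$ |
| Local SGD [Gu et al., 2023] | from $1$ as $\theta\to0$ to $M$ as $\theta\to\infty$ |
| Local SGD with $\tau\propto\eta^{-2}$ [Gu et al., 2024] | $\approx M$ |
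| DPPF at or above the critical width | $M(1+O(n^{-1/2}))$ on average over sharp directions, uniformly in $\theta$ |

## 2 Related Work

**Worker Disagreement and Flatness** Label noise moves SGD along a manifold of minimizers toward smaller Hessian trace [Blanc et al., 2020; Li et al., 2022]. Gu et al. [2023] derived the corresponding slow SDE for Local SGD, and Gu et al. [2024] obtained an $M$-fold drift from the quadratic synchronization rule (QSR). Theorem 4 uses their framework. Zhu et al. [2023] interpreted worker disagreement as a sharpness-aware perturbation.

The closest works are Wang and Johansson [2026] and Dimlioglu et al. [2026]. They compute the variance of the disagreement along each Hessian eigenvector, for gossip averaging and Local SGD respectively. Both communication rules are linear, so the eigendirections decouple. The push of DPPF is nonlinear and couples all directions and workers. Our main technical step is a log-determinant inequality that controls this coupling.

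**Condensation** In the spherical model [Berlin and Kac, 1952] and in selection–mutation dynamics [Kingman, 1978], a normalization constraint forces excess mass into an extreme mode. Our scalar equation is of this type. Replicas at a prescribed distance were used to find wide minima by Baldassi et al. [2020].

The power-law density in the proof of Theorem 3 also arises for SGD with loss-dependent noise [Wojtowytsch, 2021; Mori et al., 2022], and Wojtowytsch finds a codimension threshold for its integrability. We must additionally rule out competing invariant measures. For this we use a Fisher-information identity in the spirit of Bedrossian et al. [2022].

## 3 Preliminary

Write $k=M-1$. Let $x_A$ be the worker average, $\Delta_m=x_m-x_A$ the gap of worker $m$, and $u_m=\Delta_m/\|\Delta_m\|$ its direction (zero if $\Delta_m=0$). Fix $\alpha\in(0,1]$ and $\lambda>0$. The communication step has a *simplified* and a *full* form:

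$$x_m\leftarrow x_m-\alpha\Delta_m+\lambda u_m,\tag{2}$$

$$x_m\leftarrow x_m-\alpha\Delta_m+\lambda\Big(u_m-\frac1M\sum_l u_l\Big).\tag{3}$$

Dimlioglu and Choromanska derive (3) from their regularizer and implement (2). The two forms give the same gaps and coincide for $M=2$. The full form preserves $x_A$. Theorems 1–3 apply to both.

**The Valley Model** Let $f(x)=\frac12x^\top Hx$, where $H=\operatorname{diag}(h_1,\dots,h_n,0,\dots,0)$ and $h_i>0$. We call the first $n$ coordinates *sharp* ($\perp$) and the others *flat* ($\parallel$). Between communications, each worker moves by

$$x_m\leftarrow Ax_m+\xi_m,\qquad \xi_m\sim\mathcal N(0,N)\ \text{independently}.\tag{4}$$

Here $N\succ0$ and $A=\operatorname{diag}(a_i)$, with $|a_i|<1$ on sharp coordinates and $a_i=1$ on flat ones. For gradient noise with covariance $\Sigma$, this covers two cases.

- *Finite steps*, with Gaussian noise and $\eta\|H\|<2$. Then $A=(I-\eta H)^\tau$ and $N=\eta^2\sum_{j<\tau}(I-\eta H)^j\Sigma(I-\eta H)^j$.
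- *The small-step limit* $\eta\to0$, $\eta\tau\to\theta$, with lengths (including $\lambda$ and $r$) in units of $\sqrt\eta$. Each worker follows $dx=-Hx\,ds+\Sigma^{1/2}dW$ for time $\theta$. Then $A=e^{-\theta H}$ and $N=\int_0^\theta e^{-sH}\Sigma e^{-sH}ds$.

We assume that the flat block of $N$ satisfies $\operatorname{tr}N_\parallel>M\|N_\parallel\|$, where $\|\cdot\|$ is the operator norm. For isotropic flat noise, this says that there are more flat directions than workers.

The gaps have a unique stationary law (Lemma 1), and expectations refer to it. We write $\Delta_m$ and $\Delta_m^+$ for the gap just before and just after communication. The variance across workers in direction $i$ is

$$v_i=\frac1k\sum_m\mathbb E(\Delta^+_{m,i})^2.$$

## 4 Effective Pull

A pull-only method of strength $1-b$ multiplies every gap by $b$. Its variances, and its mean squared gap before communication, are

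$$v_i^\star=\frac{b^2N_{ii}}{1-b^2a_i^2},\qquad R(b)^2=\frac kM\sum_{i=1}^d\frac{N_{ii}}{1-b^2a_i^2}.\tag{5}$$

If all gaps had length $R$, DPPF would multiply them by $1-\alpha+\lambda/R$. We therefore define $b$ by

$$b=1-\alpha+\frac{\lambda}{R(b)}.\tag{6}$$

Since $R(b)$ increases to infinity as $b\uparrow1$, there is exactly one root in $(1-\alpha,1)$. We call $1-b$ the *effective pull* and write $R=R(b)$.

The accuracy of this description depends on how many directions share the noise. Put $\delta_i=1-a_i^2$ and $\delta=\max_i\delta_i$. Group the sharp coordinates into *octaves* $\{i:2^{-l-1}\delta<\delta_i\le2^{-l}\delta\}$, $l\ge0$, and let the flat coordinates form one more octave. With $N_O$ the principal submatrix on octave $O$, define

$$\omega=\sum_O\|N_O\|,\qquad \rho=\frac{M\omega}{b\operatorname{tr}N}.$$

## 5 Theoretical Analysis

We first justify (6), then examine its consequences. All proofs are in Appendix A.

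**Theorem 1 (DPPF: The Push Weakens the Pull).** *In the valley model,*

$$\sum_i\frac{N_{ii}}{\operatorname{tr}N}\Big|\frac{v_i}{v_i^\star}-1\Big|\le10\sqrt\rho+25\rho,\qquad \mathbb E\big(\|\Delta_m\|-R\big)^2\le\frac{8M\omega R}{\lambda}.\tag{7}$$

The noise need not commute with the Hessian, and the number of workers need not be large. Since $b<1$, each sharp $v_i^\star$ is below $N_{ii}/\delta_i$, the variance of a worker that never communicates. Up to the stated error, no push raises the sharp variances above this level.

The effective pull also connects DPPF with QSR. A pull of strength $1-b$ forgets disagreement over about $\tau/(1-b)$ steps.

**Corollary 1.** *In the finite-step model, with everything but $\eta$ fixed,*

$$\frac{\tau}{1-b}\sim\frac{2Mr^2}{k\operatorname{tr}\Sigma_\parallel}\,\eta^{-2}\qquad(\eta\to0).$$

Thus a fixed width selects the QSR scaling automatically, with a coefficient independent of $\tau$. This complements the finding of Wang and Johansson [2026] that a linear pull scheduled as $\eta^2$ maintains the flat variances. It is also consistent with the ablation in the DPPF paper, where no *constant* weak pull imitated the push under a decaying learning rate.

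We now specialize to label noise in the small-step limit:

$$\Sigma=\sigma^2(H+\varepsilon I),\qquad n\ge M,\qquad d-n>M.$$

The term $\varepsilon I$ selects a unique stationary law, and we let $\varepsilon\downarrow0$. In this limit a lone worker has variance $T=\sigma^2/2$ in each sharp direction. Moreover $\rho\le2M\|H\|/(b\operatorname{tr}H)$, so Theorem 1 is accurate whenever the Hessian has large effective rank. Let $\kappa=\max_{i\le n}h_i/\min_{i\le n}h_i$.

**Theorem 2 (DPPF: Critical Valley Width).** *Let $r_c^2=knT/M$. As $\varepsilon\downarrow0$, the root $b$ converges to some $b_0$, with $b_0<1$ if $r<r_c$ and $b_0=1$ if $r\ge r_c$. Furthermore,*

$$\limsup_{\varepsilon\downarrow0}\ \frac1n\sum_{i\le n}\Big|\frac{v_i}{T}-\frac{b_0^2(1-a_i^2)}{1-b_0^2a_i^2}\Big|\le65\kappa\sqrt{\frac Mn},\tag{8}$$

$$\limsup_{\varepsilon\downarrow0}\ \Big|\mathbb E\|\Delta_m^\parallel\|^2-(r^2-r_c^2)_+\Big|\le\frac{Cr_c^2}{\sqrt n},\tag{9}$$

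*where $C$ depends only on $M,\alpha,\kappa$ and $r/r_c$.*

Below $r_c$, almost all of the width lies in the sharp directions, however many flat directions there are. Above $r_c$, the sharp variances are close to those of non-communicating workers, and the excess $r^2-r_c^2$ lies along the valley floor. Both bounds are uniform in $\theta$ and $d$. For two workers, the transition is sharp even at fixed rank.

**Theorem 3 (DPPF: Exact Solution for Two Workers).** *Let $M=2$ and $n_*=2+2r^2/T$. As $\theta\downarrow0$ and then $\varepsilon\downarrow0$,*

$$\mathbb E\|\Delta_m^\parallel\|^2\longrightarrow r^2\Big(1-\frac n{n_*}\Big)_+.$$

*The limit is positive exactly when $r^2>(n-2)T/2$. In that case $v_i\to Tr^2/(r^2+T)$ for every $i\le n$.*

Next we pass to non-convex losses, under the following assumptions.

- The loss $f$ is smooth. It has a compact smooth manifold $\Gamma$ of local minimizers, without boundary and of codimension $n$, on which $H=\nabla^2f$ has rank $n$.
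- The gradient noise is centered and bounded. Its covariance $\Sigma(x)$ is smooth, and positive definite on $\Gamma$.

Let $\Phi(x)$ be the limit of gradient flow from $x$. Near $\Gamma$, this map is smooth and $\partial\Phi\,\nabla f=0$. On $\Gamma$, its Jacobian is the tangent projector $P$ [Li et al., 2022; Gu et al., 2023]. For $\zeta\in\Gamma$, let $S(\zeta)$ be the stationary mean of $\frac1M\sum_m\Delta_m\Delta_m^\top$, averaged over a round, in the small-step valley model with $H(\zeta)$ and $\Sigma(\zeta)$. Brackets denote contraction of two derivative indices with a matrix.

**Theorem 4 (DPPF: Slow Dynamics).** *Start all workers at $\zeta_0\in\Gamma$. Run update (3) with pull $\alpha$, push $\alpha r\sqrt\eta$ and period $\lceil\theta/\eta\rceil$. As $\eta\to0$, the average at step $\lfloor t/\eta^2\rfloor$ converges in law, as a process on bounded time intervals, to the diffusion on $\Gamma$ given by*

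$$d\zeta=\frac{P\Sigma^{1/2}}{\sqrt M}\,dW+\Big(\frac1{2M}\partial^2\Phi[\Sigma]-\frac12P\nabla^3f[S]\Big)dt.\tag{10}$$

*If $\Sigma=\sigma^2(H+\varepsilon I)$ on $\Gamma$, then up to $O(\varepsilon)$ the drift equals*

$$-\frac{\sigma^2}{4M}\sum_{i\le n}g_i\,P\nabla^3f[e_ie_i^\top],\qquad g_i=1+k\Big(\psi_i+(1-\psi_i)\frac{v_i}T\Big).\tag{11}$$

*Here $e_i$ are orthonormal sharp eigenvectors of $H(\zeta)$, and $\psi_i=\frac1\theta\int_0^\theta(1-e^{-2sh_i})\,ds$.*

The vectors $P\nabla^3f[e_ie_i^\top]$ sum to the gradient of $\operatorname{tr}H$ along $\Gamma$. Gradient averaging has gains $g_i=1$, and setting $v_i=0$ recovers the Local SGD drift of Gu et al. [2023]. For DPPF with $r\ge r_c$, (8) gives

$$\limsup_{\varepsilon\downarrow0}\frac1n\sum_{i\le n}\Big|\frac{g_i}M-1\Big|\le65\kappa\sqrt{\frac Mn}\qquad\text{for every }\theta>0.$$

In the limit of Theorem 3, above its threshold, the drift is exactly $1+r^2/(r^2+T)$ times that of gradient averaging.

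## 6 Final Remarks

**Limitations.** Theorems 1–3 concern stationary laws in the valley model. Theorem 4 transfers the small-step results to non-convex losses at widths of order $\sqrt\eta$, with $\eta\to0$ taken first. For $M\ge3$ it requires the full update, because the simplified update also displaces the average, and we have not computed that contribution. We do not treat momentum or test error. Dimlioglu and Choromanska [2025, Appendix D.2] observe that the benefit of the push saturates. Theorem 2 supplies a mechanism for saturation, but we have not tested whether it accounts for their measurements.

**Conclusion.** The push of DPPF acts by cancelling part of the pull, which exposes each worker to its own small-batch noise. Under label noise in high dimension, the cancellation is complete at an explicit critical width. Any further width is stored along the valley floor.

## A Full Proofs of Theoretical Analysis

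### A.1 The Gap Chain

Let the columns of $V\in\mathbb R^{M\times k}$ be an orthonormal basis of $\mathbf 1^\perp$, and put $D=V^\top[\Delta_1,\dots,\Delta_M]^\top$. With $t_m=\|\Delta_m\|$, one round takes $D$ to

$$D'=BDA+\Xi,\qquad B=V^\top\operatorname{diag}(1-\alpha+\lambda/t_m)\,V\succ0.\tag{12}$$

Here $D^+=BD$, and the rows of $\Xi$ are independent $\mathcal N(0,N)$ vectors.

**Lemma 1.** *The chain has a unique stationary law, with all moments finite. For each $q\ge1$, it converges geometrically in the $(1+\|D\|_F^q)$-weighted total variation norm, uniformly over compact sets of $(A,N)$. The stationary law is invariant under permuting workers and, if $N$ is diagonal, under changing the sign of a coordinate.*

*Proof.* We have $\|D^+\|_F\le(1-\alpha)\|D\|_F+\lambda\sqrt M$ and $\|A\|\le1$. Hence $\mathbb E[\|D'\|_F^q\mid D]\le c\|D\|_F^q+C$ for some $c<1$. From any bounded set, the Gaussian transition densities share a positive lower bound on the unit ball. Harris' theorem [Hairer and Mattingly, 2011] states that these drift and minorization conditions give existence, uniqueness and the asserted convergence, with constants depending only on theirs. The symmetries follow from uniqueness. ∎

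The next two lemmas describe how communication and noise affect log-determinants. Put $Q=B/b$ and $\gamma=MR^2/k$.

**Lemma 2.** $\displaystyle \|QD\|_F^2-\|D\|_F^2\le2\gamma\log\det Q-\frac\lambda{bR}\sum_m(t_m-R)^2.$

*Proof.* Let $q_m=(1-\alpha+\lambda/t_m)/b$ and $c=\lambda/(bR)\in(0,1]$. By (6), $q_mt_m=(1-c)t_m+cR$. The function $\varphi(t)=t^2-2R^2\log t$ has its minimum at $R$, and $\varphi''\ge2$. Therefore $\varphi(q_mt_m)\le\varphi(t_m)-c(t_m-R)^2$, that is,

$$q_m^2t_m^2-t_m^2\le2R^2\log q_m-c(t_m-R)^2.$$

Sum over $m$ and use $\|QD\|_F^2\le\sum_mq_m^2t_m^2$. For an orthonormal eigenbasis $z_j$ of $Q$, Jensen's inequality gives

$$\log\det Q=\sum_j\log\sum_mq_m(Vz_j)_m^2\ge\frac kM\sum_m\log q_m,$$

because each row of $V$ has squared norm $k/M$. ∎

**Lemma 3.** *Let $X$ be a fixed $k\times d$ matrix and let $G$ have independent $\mathcal N(0,K)$ rows. If $0<\nu\le\operatorname{tr}K-M\|K\|$, then*

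$$\mathbb E\log\det\big((X+G)(X+G)^\top\big)\ge\log\det(XX^\top+\nu I).$$

*Proof.* Let $X_t=X+W_tK^{1/2}$ for a matrix Brownian motion $W$. For $c>0$ and $t\in[0,1]$, put $U_t=X_tX_t^\top+(c+(1-t)\nu)I$ and $Y_t=X_tKX_t^\top$. By Itô's formula, the drift of $\log\det U_t$ is

$$\operatorname{tr}(U_t^{-1})\big(\operatorname{tr}K-\nu-\operatorname{tr}(U_t^{-1}Y_t)\big)-\operatorname{tr}(U_t^{-2}Y_t).$$

Since $Y_t\preceq\|K\|U_t$, this is at least $\operatorname{tr}(U_t^{-1})(\operatorname{tr}K-\nu-(k+1)\|K\|)\ge0$. The stochastic integrand is bounded. Compare expectations at times $0$ and $1$, and let $c\downarrow0$ by monotone convergence. ∎

### A.2 Effective Pull

*Proof of Theorem 1.* We work in stationarity. The log-determinants of Gram matrices used below are integrable, since Lemma 3 bounds their conditional means from below and all moments are finite. So is $\log\det B$: its eigenvalues lie between $\min_m\lambda/t_m$ and $1+\max_m\lambda/t_m$, and each gap has a bounded density.

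**Step 1: flat directions limit the expansion.** Let $U=D_\parallel D_\parallel^\top$. Lemma 3, applied conditionally on $D$ with $K=N_\parallel$, gives $\mathbb E\log\det U\ge\mathbb E\log\det(BUB)$. Thus $\mathbb E\log\det B\le0$, and

$$\Lambda:=\frac2k\,\mathbb E\log\det Q\le\log b^{-2}.\tag{13}$$

**Step 2: a lower bound on each group of coordinates.** Split each octave into at most two *cells*, according to whether $v_i\ge v_i^\star$. Put $\mu_i=1-b^2a_i^2=1-b^2+b^2\delta_i$. Fix a cell $I$ and let $\mu=\min_{i\in I}\mu_i$. Then $1-b^2\le\mu\le\mu_i\le2\mu$ on $I$. For $j\ge0$, define

$$L_j=\operatorname{diag}\big(\mu_i(1-\mu_i)^j\mathbf 1_{i\in I}\big),\qquad U_j=DL_jD^\top,\qquad w_j=\operatorname{tr}(NL_j),$$

$$\beta_j=2M\|N_I\|\,\mu(1-\mu)^j,\qquad \nu_j=(w_j-\beta_j)_+.$$

We have $M\|L_j^{1/2}NL_j^{1/2}\|\le\beta_j$ and $b^2AL_jA=L_{j+1}$. Whenever $\nu_j>0$, (12), Lemma 3 and stationarity therefore give

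$$\mathbb E\log\det U_j\ge\mathbb E\log\det(QU_{j+1}Q+\nu_jI_k).\tag{14}$$

Since $w_{j+1}\le(1-\mu)w_j$, the indices with $\nu_j>0$ form an initial segment. Take a finite $J$ with $\nu_j>0$ for $j<J$. For $j<J$, set

$$s_j=\sum_{l=j}^{J-1}\nu_l,\qquad F_j=\frac{s_j}k\,\mathbb E\log\det\frac{QU_jQ}{s_j},$$

and set $F_J=0$. Then $F_j\ge s_j\Lambda+F_{j+1}$. For $j<J-1$, this follows from (14) and concavity of $\log\det$ with weights $s_{j+1}/s_j$ and $\nu_j/s_j$. For $j=J-1$, it follows by discarding $QU_JQ$ in (14). Summing gives $F_0\ge\Lambda\sum_{j<J}(j+1)\nu_j$.

By Jensen's inequality, $F_0\le s_0\log(y_I/s_0)$, where

$$y_I=\frac1k\,\mathbb E\operatorname{tr}(QU_0Q)=\sum_{i\in I}N_{ii}\frac{v_i}{v_i^\star}.$$

Let $J$ exhaust the segment and write $s_I=\sum_j\nu_j$. We obtain

$$s_I\log(y_I/s_I)\ge\Lambda\sum_j(j+1)\nu_j,\tag{15}$$

where both sides are zero if $s_I=0$.

**Step 3: an upper bound on the total.** Taking squared norms in (12) gives

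$$\mathbb E\|D\|_F^2=\mathbb E\|QD\|_F^2-k\sum_Iy_I+k\operatorname{tr}N.$$

By Lemma 2,

$$\sum_Iy_I+Z\le\operatorname{tr}N+\gamma\Lambda,\qquad Z:=\frac\lambda{kbR}\sum_m\mathbb E(t_m-R)^2.$$

Now $\operatorname{tr}N=\sum_I\sum_jw_j$, and by (5), $\gamma=\sum_iN_{ii}/\mu_i=\sum_I\sum_j(j+1)w_j$. Subtract $s_I$ and (15) for every cell:

$$\sum_I\Big(y_I-s_I-s_I\log\frac{y_I}{s_I}\Big)+Z\le\sum_I\sum_j(w_j-\nu_j)\big(1+(j+1)\Lambda\big).$$

Here $0\le w_j-\nu_j\le\beta_j$. Also $\sum_j\beta_j=2M\|N_I\|$, $\sum_j(j+1)\beta_j=2M\|N_I\|/\mu$, and $\sum_I\|N_I\|\le2\omega$. By (13) and the inequality $\log b^{-2}\le(1-b^2)/b$, the right side is at most

$$4M\omega\Big(1+\frac{\log b^{-2}}{1-b^2}\Big)\le\frac{8M\omega}b.$$

**Step 4: conclusion.** We have $y-s-s\log(y/s)\ge(\sqrt y-\sqrt s)^2$. Hence both $Z$ and $\sum_I(\sqrt{y_I}-\sqrt{s_I})^2$ are at most $8M\omega/b$. The bound on $Z$ and exchangeability give the second part of (7).

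Let $c_I=\operatorname{tr}N_I\ge s_I$. Then $\sum_I(\sqrt{c_I}-\sqrt{s_I})^2\le\sum_I(c_I-s_I)\le4M\omega$. The triangle inequality gives $\|\sqrt y-\sqrt c\|_2\le5\sqrt{M\omega/b}$. By Cauchy–Schwarz,

$$\sum_iN_{ii}\Big|\frac{v_i}{v_i^\star}-1\Big|=\sum_I|y_I-c_I|\le10\sqrt{\frac{M\omega\operatorname{tr}N}b}+\frac{25M\omega}b.\tag{16}$$

The equality holds because $v_i-v_i^\star$ has one sign on each cell. ∎

*Proof of Corollary 1.* Each sharp term in the sum defining $R^2$ is at most $N_{ii}/\delta_i=O(\eta)$. Hence

$$R^2=\frac kM\,\frac{\eta^2\tau\operatorname{tr}\Sigma_\parallel}{1-b^2}+O(\eta).$$

By (6), $R=\lambda/(b-1+\alpha)>r$. This forces $b\to1$, and then $R\to r$. Solve for $1-b$. ∎

### A.3 Critical Valley Width

*Proof of Theorem 2.* As $\varepsilon\downarrow0$, the matrix $N$ converges to $T\operatorname{diag}(\delta_i)$. In the limit, $\omega\le2T\delta$ and $\operatorname{tr}N=T\sum_i\delta_i\le nT\delta$. Concavity of $h\mapsto1-e^{-2\theta h}$ gives $\delta_i\ge\delta h_i/\|H\|\ge\delta/\kappa$ for $i\le n$. This also proves the bound on $\rho$ stated before the theorem.

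Split $R^2=R_\perp^2+R_\parallel^2$ in (5). The function $R_\perp$ converges uniformly on $[0,1]$ to an increasing function $R_0$ with $R_0(1)=r_c$. Equation (6) reads $R(b)=G(b)$, where $G(b)=\lambda/(b-1+\alpha)$ decreases from infinity to $G(1)=r$.

Let $b_0$ be a limit point of $b$. If $b_0<1$, then $R_\parallel\to0$ and $R_0(b_0)=G(b_0)$. This equation has a root below $1$ exactly when $r<r_c$, and the root is unique. If $b_0=1$, then $R_\parallel^2\to r^2-r_c^2$, so $r\ge r_c$. Thus $b$ converges as claimed, $R_\parallel^2\to(r^2-r_c^2)_+$, and $\lim R\le\max(r,r_c)$.

Since $N_{ii}/v_i^\star\ge\delta_i/b^2$ and $n\ge M$, (16) gives

$$\limsup\sum_{i\le n}|v_i-v_i^\star|\le\kappa T\big(10\sqrt{2Mn}+50M\big)\le65\kappa T\sqrt{Mn}.$$

This is (8).

For (9), note that $\mathbb E\|\Delta_m^\perp\|^2=\frac kM\sum_{i\le n}(a_i^2v_i+N_{ii})$. Replacing $v_i$ by $v_i^\star$ gives $R_\perp^2$, so the same bound controls $|\mathbb E\|\Delta_m^\perp\|^2-R_\perp^2|$. By (7), $|\mathbb E\|\Delta_m\|^2-R^2|\le2R\sqrt z+z$ with $z=8M\omega R/\lambda$, and

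$$\limsup z\le\frac{16MT}{\alpha}\max(1,r_c/r).$$

Subtract the sharp part from the total and use $T\le2r_c^2/n$. ∎

### A.4 Exact Solution for Two Workers

*Proof of Theorem 3.* Extend functions on the unit sphere to be homogeneous of degree zero, and define

$$\mathcal L_K\psi(u)=\operatorname{tr}(K\nabla^2\psi)-(n_*-2)\,Ku\cdot\nabla\psi,\qquad \ell(u)=n_*u^\top Hu-\operatorname{tr}H.$$

**Step 1: the limit $\theta\downarrow0$.** Put $K=H+\varepsilon I$. Between communications, $x=\Delta_1$ solves $dx=-Hx\,ds+(TK)^{1/2}dW$. Communication preserves its direction and multiplies $\|x\|-r$ by $1-\alpha$. The drift bound of Lemma 1 bounds all stationary moments uniformly in $\theta\le1$. A local phase therefore moves $x$ by $O(\sqrt\theta)$ in every $L^q$, and stationarity gives $\|x\|-r=O(\sqrt\theta)$ in every $L^q$.

For smooth $\psi$ on the sphere, the mean change of $\psi(x)$ over a local phase is zero. The phase starts at $\|x\|\ge\lambda$ and ends in $\|x\|<\lambda/2$ with probability $o(\theta)$. We may thus smooth $\psi$ inside that ball and apply Itô's formula. Dividing by $\theta$ and using $x\cdot\nabla\psi=0$ shows that every limit law of $x/\|x\|$ annihilates $\mathcal L_K\psi$. The operator $\mathcal L_K$ is elliptic on a connected compact manifold, so this law $\pi_\varepsilon$ is unique and has a density.

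**Step 2: a constraint on the limit $\varepsilon\downarrow0$.** Let $\pi$ be a limit point of $\pi_\varepsilon$. Since $\mathcal L_K=\mathcal L_H+\varepsilon\operatorname{tr}\nabla^2$, we have $\int\mathcal L_H\psi\,d\pi=0$ for all smooth $\psi$. For $0<c\le1$, consider

$$\psi_c(x)=\tfrac12\log\big(\|x_\parallel\|^2+c\|x_\perp\|^2\big)-\log\|x\|.$$

The first term is subharmonic because $d-n\ge2$. So $\operatorname{tr}\nabla^2\psi_c\ge-(d-2)$ on the sphere, and $\int\mathcal L_H\psi_c\,d\pi_\varepsilon\le\varepsilon(d-2)$. The operator $\mathcal L_H$ differentiates only in $x_\perp$. Hence, as $c\downarrow0$, $\mathcal L_H\psi_c\to\ell$ boundedly on $\{u_\parallel\ne0\}$, a set of full $\pi_\varepsilon$-measure. Letting $c\downarrow0$ and then $\varepsilon\downarrow0$ gives

$$\int\ell\,d\pi\le0.\tag{17}$$

Write $\pi=\pi^\circ+\pi^\partial$, where $\pi^\partial$ is the restriction to $\{u_\parallel=0\}$. From now on, $H$ denotes its positive definite sharp block.

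**Step 3: the part $\pi^\circ$.** On functions of $y=x_\perp/\|x_\parallel\|\in\mathbb R^n$, the operator $\mathcal L_H$ acts as

$$\mathcal G\chi=(1+\|y\|^2)\operatorname{tr}(H\nabla^2\chi)-(n_*-2)Hy\cdot\nabla\chi=w^{-1}\operatorname{div}\big((1+\|y\|^2)\,wH\nabla\chi\big),$$

where $w=(1+\|y\|^2)^{-n_*/2}$. By elliptic regularity, the image of $\pi^\circ$ has a smooth density $\phi w$ with $\phi\ge0$ and $\mathcal G\phi=0$.

Let $\chi\ge0$ be a smooth compactly supported cutoff equal to $1$ on the unit ball, and put $\chi_s(y)=\chi(y/s)$. For $s\ge1$, the functions $\mathcal G\chi_s$ are uniformly bounded and vanish on $\|y\|<s$. Since $\log(1+\phi)\le\phi\in L^1(w)$,

$$\int\chi_s(1+\|y\|^2)\frac{\nabla\phi^\top H\nabla\phi}{(1+\phi)^2}\,w=-\int\log(1+\phi)\,(\mathcal G\chi_s)\,w\longrightarrow0\qquad(s\to\infty).$$

So $\phi$ is constant. If $n_*\le n$, then $w$ is not integrable, hence $\pi^\circ=0$ and the theorem follows.

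Suppose $n_*>n$. Under the normalized density $w$, the vector $u_\perp$ is isotropic, and $\|u_\perp\|^2=\|y\|^2/(1+\|y\|^2)$ has the $\mathrm{Beta}(n/2,(n_*-n)/2)$ law. Thus

$$\mathbb E\,u_\perp u_\perp^\top=I_n/n_*,\qquad\text{and so}\qquad\int\ell\,d\pi^\circ=0.\tag{18}$$

**Step 4: $\pi^\partial=0$ when $n_*>n$.** For smooth $\psi$ on $\mathbb S^{n-1}$, test $\pi$ against $(1-\chi_s(y))\,\psi(y/\|y\|)$, which extends smoothly to $\mathbb S^{d-1}$. Its image under $\mathcal L_H$ is bounded uniformly in $s\ge1$, equals $\mathcal L_H\psi$ on $\{u_\parallel=0\}$, and tends to zero elsewhere as $s\to\infty$. Hence $\pi^\partial$ is invariant for $\mathcal L_H$ on $\mathbb S^{n-1}$.

If $\pi^\partial\neq0$, normalize it. By ellipticity it has a smooth positive density $p$. Direct differentiation on $\mathbb S^{n-1}$ gives

$$\mathcal L_H\psi=\operatorname{div}_{\mathbb S}\big((I-uu^\top)H\nabla\psi\big)-(n_*-n)Hu\cdot\nabla\psi,$$

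$$\operatorname{div}_{\mathbb S}\big((I-uu^\top)Hu\big)=\operatorname{tr}H-n\,u^\top Hu.$$

Put $g=\nabla\log p+(n_*-n)u$. Integrating the first identity against $p$, with $\psi=\log p$, gives $\mathbb E_p[(\nabla\log p)^\top Hg]=0$. Integrating the second gives $\mathbb E_p[u^\top Hg]=\mathbb E_p\ell$. Therefore

$$(n_*-n)\,\mathbb E_p\ell=\mathbb E_p[g^\top Hg]>0,$$

where positivity holds because $g\cdot u=n_*-n\ne0$. With (18), this contradicts (17).

Thus $\pi=\pi^\circ$ for every limit point. By (18), $\mathbb E\|u_\parallel\|^2\to1-n/n_*$ and $v_i\to2r^2/n_*=Tr^2/(r^2+T)$. ∎

### A.5 Slow Dynamics in the Non-Convex Setting

*Proof of Theorem 4.* Fix a horizon $t_0$. Let $\bar x_j$ and $D_j$ be the average and the unscaled gap matrix at local step $j\le t_0/\eta^2$, and let $\mathbb E_j$ be the conditional expectation at that step.

**Step 1: moment bounds.** Choose $\gamma_0>0$ with $(1-\alpha)e^{3\gamma_0\theta}<1$, and put $\mathcal V=\operatorname{dist}(\cdot,\Gamma)^2$. Choose $c_0,c_1>0$ so that, within distance $3c_0$ of $\Gamma$, the maps $\Phi$ and $\mathcal V$ are smooth, $\nabla^2f\succeq-\gamma_0I$, and $\nabla\mathcal V\cdot\nabla f\ge c_1\mathcal V$. Stop the process when $\|D\|_F$ or $\operatorname{dist}(\bar x,\Gamma)$ first exceeds $c_0$. All estimates below are restricted to times up to and including this one.

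A noiseless gradient step expands distances between workers, and hence $\|D\|_F$, by a factor of at most $1+\gamma_0\eta$. The added noise is centered and $O(\eta)$. For integers $q\ge1$, Taylor's formula and Young's inequality give, for a local step,

$$\mathbb E_j\|D_{j+1}\|_F^{2q}\le e^{4q\gamma_0\eta}\|D_j\|_F^{2q}+C_q\eta^{q+1}.$$

Communication gives $\|D^+\|_F\le(1-\alpha)\|D\|_F+O(\sqrt\eta)$. By the choice of $\gamma_0$, a full round contracts the $L^{2q}$ norm up to an additive $O(\sqrt\eta)$. Hence $\mathbb E\|D_j\|_F^{2q}=O(\eta^q)$ uniformly in $j$.

Update (3) does not move the average. Since the gaps sum to zero,

$$\bar x_{j+1}=\bar x_j-\eta\nabla f(\bar x_j)-\frac\eta{2M}\nabla^3f(\bar x_j)[D_j^\top D_j]-\eta z_j+O(\eta\|D_j\|_F^3),\tag{19}$$

where $z_j$ is centered and bounded, with conditional covariance $\Sigma(\bar x_j)/M+O(\|D_j\|_F)$. Taylor's formula and Young's inequality now give, for some $c>0$,

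$$\mathbb E_j\mathcal V(\bar x_{j+1})^q\le(1-c\eta)\mathcal V(\bar x_j)^q+C_q\eta\big(\|D_j\|_F^{4q}+\eta^q\big).$$

So $\mathbb E\mathcal V(\bar x_j)^q=O(\eta^q)$. A union bound with $q=3$ shows that stopping has probability $o(1)$. It also shows that $\bar x_j-\zeta_j\to0$ uniformly in probability, where $\zeta_j=\Phi(\bar x_j)$.

**Step 2: the generator.** For smooth $\phi$, put $\Psi=\phi\circ\Phi$, so that $\nabla\Psi\cdot\nabla f=0$. By (19) and Step 1,

$$\mathbb E_j\big[\Psi(\bar x_{j+1})-\Psi(\bar x_j)\big]=\frac{\eta^2}{2M}\Big(\operatorname{tr}(\Sigma\nabla^2\Psi)-\nabla\Psi\cdot\nabla^3f[D_j^\top D_j/\eta]\Big)(\zeta_j)+O_{L^4}(\eta^{5/2}).\tag{20}$$

The martingale increments are $O(\eta)$. Burkholder's inequality and Kolmogorov's criterion show that the interpolated processes $\zeta_{t/\eta^2}$ are tight.

**Step 3: averaging.** Divide time into windows of $L$ rounds. Take any sequence $\eta\to0$ and one window for each $\eta$, and let $\zeta$ be the value of $\zeta_j$ at its start. By Step 1, along a subsequence, $\zeta$ and the starting values of $(x_m-\zeta)/\sqrt\eta$ converge jointly in law.

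Between communications, these rescaled workers have vanishing step sizes. Their drift and covariance per unit time converge locally uniformly to $-H(\zeta)x$ and $\Sigma(\zeta)$. They therefore converge to Ornstein–Uhlenbeck processes driven by independent noises [Stroock and Varadhan, 1979, Section 11.2]. The communication map is continuous outside a null set. Hence the rescaled gaps converge, throughout the window, to the valley model at $\zeta$.

Step 1 supplies uniform integrability, and Lemma 1 gives geometric decay of correlations uniformly on $\Gamma$. So the window average of $D_j^\top D_j/(M\eta)$ differs from $S(\zeta)$ by $O(L^{-1/2})+o(1)$ in $L^1$, uniformly over windows. Lemma 1 also exhibits $S$ as a uniform limit of continuous finite-round expectations, so $S$ is continuous.

The point $\zeta_j$ moves by $o(1)$ within a window. Summing (20), then letting $\eta\to0$ and $L\to\infty$, shows that every limit solves the martingale problem of (10). Without the $S$ term, that equation has smooth coefficients and is uniformly elliptic on $\Gamma$. The $S$ term is a bounded tangent drift, so Girsanov's theorem gives uniqueness in law. This proves the convergence.

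**Step 4: label noise.** Differentiating $\partial\Phi\,\nabla f=0$ twice along an eigenvector $e_i$ at a point of $\Gamma$ gives

$$2h_i\,\partial^2\Phi[e_ie_i^\top]+P\nabla^3f[e_ie_i^\top]=0,$$

where $h_i=0$ for $i>n$. Thus $P\nabla^3f[e_ie_i^\top]=0$ in flat directions, and $\partial^2\Phi[H]=-\frac12\sum_{i\le n}P\nabla^3f[e_ie_i^\top]$.

By the sign symmetry in Lemma 1, $S$ is diagonal in this basis. At time $s$ after communication, the variance across workers in a sharp direction is $e^{-2sh_i}v_i+(1-e^{-2sh_i})T+O(\varepsilon)$. Averaging over the round,

$$S_{ii}=\frac kM\big((1-\psi_i)v_i+\psi_iT\big)+O(\varepsilon).$$

Substituting these expressions into (10) gives (11). ∎
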